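# Tyler-Type Estimators That Are Unbiased up to Scale and Nearly Efficient in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Tyler estimators (RTEs) estimate a scatter matrix from $n$ observations of size $N$ with unknown textures, even when $n<N$. They carry a nonlinear bias which persists as $n\to\infty$. This article shows that neither the unknown textures nor the shortage of data makes such a bias necessary. We consider centered complex elliptical observations and estimators that use only their directions. An estimator is called unbiased if its mean is a positive multiple of the scatter matrix.

We first give a closed-form unbiased estimator that needs only two observations, for every $N\ge2$. The same formula corrects the RTE, so that its limit for fixed $N$ is a linear shrinkage of the scatter matrix. We then construct a positive semi-definite unbiased estimator for $n\ge4$. Once $n$ exceeds an absolute constant, the variance of each of its linear contrasts is at most $1+1/N+C/n$ times that of the Gaussian sample covariance matrix. Here $C$ is absolute, and the dimension and scatter matrix are arbitrary. No unbiased estimator based on directions has a worst-case factor below $1+1/\min(N,n+2)$. Finally, we show that invertibility does force a bias: for $n<N$, every positive semi-definite unbiased estimator is singular.

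## I. Introduction

Adaptive detection and beamforming require an estimate of an $N\times N$ covariance matrix from $n$ observations. For Gaussian data, the sample covariance matrix (SCM) is unbiased and attains the Cramér–Rao bound, even when $n$ is much smaller than $N$. In radar clutter, however, each observation is multiplied by an unknown texture, and the SCM may not even have a mean.

Tyler's estimator [2] removes the textures by using only the directions of the observations. It is unbiased up to scale, and for fixed $N$ its asymptotic variance is $1+1/N$ times that of the Gaussian SCM [4]. It requires $n>N$. Its unbiasedness comes from affine equivariance, which a direction-based estimator cannot have for smaller samples [5].

The usual remedy is the regularized Tyler estimator (RTE) [6]. When $n$ and $N$ grow proportionally, it behaves like a diagonally loaded SCM [7], [8]. Kammoun, Couillet, Pascal and Alouini [1] found a different behavior for fixed $N$. The limit of the RTE then distorts the population eigenvalues through Lauricella functions, and the fluctuations follow another law. They interpret the bias as the cost of good conditioning, and they compare the two regimes by simulation.

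The spatial sign covariance matrix has a similar distortion. It can be inverted numerically [9] or approximately [10], but these corrections do not give unbiasedness at finite $n$. Under a bounded spectrum the distortion vanishes as $N\to\infty$ [11]. The high-dimensional bounds for Tyler's estimator itself [12]–[14] all need $n>N$.

This raises a basic question. Can a direction-based estimator keep both the unbiasedness and the efficiency of the Gaussian SCM, whatever the dimension? We prove that it can keep the first exactly, up to scale, and the second up to a factor $1+O(1/N+1/n)$. This order is optimal.

Section II constructs the estimators and shows when bias is unavoidable. Section III contains the main result, Theorem 8, and a central limit theorem that does not depend on the regime. Section IV illustrates the results.

Some of our tools have precedents. Equivariance under triangular matrices goes back to James and Stein [15]. Low-dimensional projections were used for singular Gaussian SCMs in [16]. Spectral gaps were used to analyze Tyler's estimator in [13], [14].

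**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}AB$ for Hermitian matrices. For a random scalar, $\|\cdot\|_p$ is the $L^p$ norm. For a random matrix, it is the $L^p$ norm of the Frobenius norm. The letters $C,c$ denote positive absolute constants that may change between lines, and $C_p$ depends only on $p$.

## II. Unbiased estimation of the scatter matrix

### A. Model and review of the results on the RTE

**Assumption A-1.** $N\ge2$ and $x_i=\tau_i\Sigma^{1/2}w_i$ for $i=1,\dots,n$, where:

- the $w_i$ are independent $\mathcal{CN}(0,I_N)$ vectors;
- $\Sigma\succ0$ is arbitrary;
- the $\tau_i$ are nonzero complex scalars, which may depend on each other and on the $w_i$.

This assumption holds throughout. It covers all centered complex elliptical laws with nonsingular scatter and no atom at zero. We set $X=[x_1,\dots,x_n]$.

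A Hermitian estimator $T(X)$ is *angular* if multiplying the $x_i$ by nonzero scalars does not change it. For such estimators we may and do take $\tau_i=1$. Since the scale of $\Sigma$ is not identifiable, we call $T$ *unbiased* if it is integrable and
$$\mathbb E_\Sigma T=s(\Sigma)\,\Sigma\quad\text{for every }\Sigma\succ0,$$
for some deterministic $s(\Sigma)>0$.

For $\rho\in(\max(0,1-n/N),1]$, the RTE is the solution of
$$\hat C(\rho)=\frac{N(1-\rho)}{n}\sum_{i=1}^n\frac{x_ix_i^*}{x_i^*\hat C(\rho)^{-1}x_i}+\rho I_N .$$

**Theorem 1** (from [1, Theorems 3 and 8]). *Fix $N$ and $\rho\in(0,1]$. As $n\to\infty$, $\hat C(\rho)$ converges almost surely to the solution of*
$$\Sigma_0=N(1-\rho)\,\mathbb E\frac{x_1x_1^*}{x_1^*\Sigma_0^{-1}x_1}+\rho I_N ,$$
*and $\sqrt n(\hat C(\rho)-\Sigma_0)$ is bounded in probability.*

The bias therefore has two parts. The loading $\rho I_N$ is intentional. The second part arises because the expectation above is in general not proportional to $\Sigma$.

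### B. An unbiased estimator from two observations

The second part can be cancelled exactly by using pairs of observations. For $|r|<1$, define
$$\psi(r)=-\frac{\log(1-|r|^2)}{\bar r},\qquad\psi(0)=0 .$$
For $Q\succ0$, put $y_i=x_i/(x_i^*Qx_i)^{1/2}$ and
$$K(Q)=\frac1n\sum_{i=1}^ny_iy_i^*+\frac1{n(n-1)}\sum_{i\ne j}\psi(y_i^*Qy_j)\,y_iy_j^* .\tag{1}$$
This matrix is Hermitian and angular.

**Theorem 2.** *For every $n\ge2$ and every deterministic $Q\succ0$,*
$$\mathbb E\,K(Q)=\kappa(Q)\,\Sigma,\qquad\kappa(Q)=\mathbb E\frac1{w_1^*\Sigma^{1/2}Q\Sigma^{1/2}w_1}.$$
*The same identity holds in the real model when $N\ge3$, with $\psi(r)=2\arcsin(r)/\sqrt{1-r^2}$.*

*Proof.* See Appendix A.

The choice $Q=I_N$ gives an unbiased correction of the spatial sign covariance matrix, with no iteration and no matrix inversion. The choice $Q=\hat C(\rho)^{-1}$ corrects the RTE. Indeed,
$$\hat C^\sharp(\rho)=N(1-\rho)K(\hat C(\rho)^{-1})+\rho I_N$$
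is $\hat C(\rho)$ plus a multiple of the second sum in (1).

**Corollary 3.** *Fix $N$ and $\rho\in(0,1)$. As $n\to\infty$,*
$$\hat C^\sharp(\rho)\xrightarrow{\rm a.s.}N(1-\rho)\kappa(\Sigma_0^{-1})\,\Sigma+\rho I_N .$$
*If $H$ is Hermitian and $\operatorname{tr}H\Sigma=0$, then $\sqrt n\operatorname{tr}H(\hat C^\sharp(\rho)-\rho I_N)$ has the same centered Gaussian limit as $\sqrt nN(1-\rho)\operatorname{tr}HK(\Sigma_0^{-1})$.*

*Proof.* See Appendix B.

### C. A positive semi-definite unbiased estimator

The matrix (1) need not be positive semi-definite. Our second construction estimates the textures from a small number of coordinates.

Fix an integer $k$ with $2\le k\le\min(N,n/2)$, and let $z_i\in\mathbb C^k$ consist of the first $k$ coordinates of $x_i$. Almost surely, any $k$ of the $z_i$ are linearly independent. By [3], there is then a unique $\hat B\succ0$ such that
$$\hat B=\frac kn\sum_{i=1}^n\frac{z_iz_i^*}{z_i^*\hat B^{-1}z_i},\qquad\det\hat B=1 ,\tag{2}$$
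and it minimizes $\sum_i\log(z_i^*B^{-1}z_i)$ among positive definite matrices of determinant one.

We apply the same weights to the full observations:
$$A=\frac kn\sum_{i=1}^n\frac{x_ix_i^*}{z_i^*\hat B^{-1}z_i}=\begin{bmatrix}\hat B&A_{12}\\A_{21}&A_{22}\end{bmatrix}.$$
We then shrink the Schur complement by a fixed factor:
$$T_k=A-\frac{n}{k(n-k)}\begin{bmatrix}0&0\\0&A_{22}-A_{21}\hat B^{-1}A_{12}\end{bmatrix}.\tag{3}$$
For $k=N$, this is Tyler's estimator.

**Theorem 4.** *Let $2\le k\le\min(N,n/2)$. Then $T_k$ is angular and positive semi-definite, and*
$$\mathbb E\,T_k=s_0\,\frac{\Sigma}{(\det\Sigma_{11})^{1/k}},$$
*where $\Sigma_{11}$ is the leading $k\times k$ block of $\Sigma$, and $s_0\in[1,\infty)$ depends only on $(n,k)$. If $n\ge5$, then $T_k$ has rank $\min(n,N)$ almost surely.*

*Proof.* See Appendix C.

In particular, $(1-\rho)T_k+\rho I_N$ has all its eigenvalues at least $\rho$, like the RTE. Its mean is exactly a linear shrinkage of $\Sigma$, at finite $n$ and $N$.

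### D. When bias cannot be avoided

**Theorem 5.**

1. *For $n=1$, no angular estimator is unbiased.*
2. *Let $n<N$, and let $T\succeq0$ be an integrable angular estimator whose mean is proportional to $\Sigma$ on a nonempty open set of scatter matrices. Then the range of $T$ lies almost surely in the span of $x_1,\dots,x_n$.*

*Proof.* See Appendix D.

Thus, for $n\ge5$, a positive definite unbiased angular estimator exists if and only if $n\ge N$. For $n<N$, the conflict between conditioning and bias observed in [1] affects every angular estimator.

## III. Second-order statistics in every dimension

Call a nonzero Hermitian matrix $H$ a *contrast* at $\Sigma$ if $\operatorname{tr}H\Sigma=0$. A nonzero gradient of a scale-invariant functional of $\Sigma$ is always a contrast. For an unbiased estimator, define
$$v(T;\Sigma,H)=\frac{n\,\mathbb E_\Sigma(\operatorname{tr}HT)^2}{s(\Sigma)^2\operatorname{tr}(H\Sigma H\Sigma)},\qquad V(T)=\sup_{\Sigma,H}v(T;\Sigma,H).$$
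The SCM of the unobserved Gaussian vectors $\Sigma^{1/2}w_i$ has $v=1$ identically.

We first record the Cramér–Rao bound, in a form that identifies the excess variance. Let
$$L_H=\frac{N+1}{n}\sum_{i=1}^n\frac{x_i^*Hx_i}{x_i^*\Sigma^{-1}x_i}.$$

**Lemma 6.** *If $T$ is angular and unbiased, $H$ is a contrast, and $v(T;\Sigma,H)<\infty$, then $L_H$ is the orthogonal projection of $\operatorname{tr}(HT)/s(\Sigma)$ on the line $\mathbb RL_H$ in $L^2$. Consequently,*
$$v(T;\Sigma,H)=1+\frac1N+\frac{n\,\mathbb E\big(\operatorname{tr}(HT)/s(\Sigma)-L_H\big)^2}{\operatorname{tr}(H\Sigma H\Sigma)}.\tag{4}$$

*Proof.* See Appendix E.

The main technical step concerns Tyler's estimator in dimension $k$. We need bounds in expectation, without logarithmic losses, for all $k$ from $2$ up to a multiple of $n$.

**Lemma 7.** *There is an absolute constant $\delta\in(0,1/2)$ with the following property. Let $2\le k\le\delta n$, let $z_1,\dots,z_n$ be independent $\mathcal{CN}(0,I_k)$ vectors, and put $\omega_i=\|z_i\|^2/(z_i^*\hat B^{-1}z_i)$. Then $\mathbb E\omega_1=s_0$, and for every traceless Hermitian $H$,*
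$$\mathbb E\,\omega_1^2\le s_0^2\Big(1+\frac Cn\Big),\qquad\mathbb E(\operatorname{tr}H\hat B)^2\le\frac{s_0^2\|H\|_F^2}{n}\Big(1+\frac1k+\frac Cn\Big).$$

*Proof.* See Appendix F.

We can now state the main result. Write $T^\star=T_k$ with $k=\min(N,\lfloor\delta n\rfloor)$.

**Theorem 8.** *There are absolute constants $n_0$ and $C$ such that, for all $n\ge n_0$ and all $N\ge2$,*
$$1+\frac1{\min(N,n+2)}\ \le\ \inf_TV(T)\ \le\ V(T^\star)\ \le\ 1+\frac1N+\frac Cn ,$$
*where the infimum runs over all unbiased angular estimators.*

*Proof.* See Appendix G.

For $n>C$, we have $(1+1/N+C/n)/n\le(1+1/N)/(n-C)$. Hence $T^\star$ meets the Cramér–Rao bound of a sample with $C$ fewer observations. It does so for all dimensions, scatter matrices and contrasts at once.

The theorem also determines the fluctuations.

**Corollary 9.** *For $n\ge n_0$, every $N\ge2$, every $\Sigma\succ0$ and every contrast $H$, the law of*
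$$\frac{\sqrt n\,\operatorname{tr}HT^\star}{s(\Sigma)\sqrt{(1+1/N)\operatorname{tr}(H\Sigma H\Sigma)}}$$
*is within $C/\sqrt n$ of $\mathcal N(0,1)$ in the Wasserstein distance $W_1$.*

*Proof.* By (4) and Theorem 8, replacing $\operatorname{tr}(HT^\star)/s(\Sigma)$ by $L_H$ changes this variable by at most $C/\sqrt n$ in $L^2$. The result is $n^{-1/2}\sum_i\zeta_i$, with the $\zeta_i$ i.i.d., centered and of unit variance. By (7) below, $\mathbb E|\zeta_1|^3\le C$. Such a sum is within $\mathbb E|\zeta_1|^3/\sqrt n$ of $\mathcal N(0,1)$ in $W_1$ [21]. ∎

## IV. Illustrations

### A. Size of the correction

Take $N=2$ and the Toeplitz matrix of [1] with coefficient $0.7$, whose eigenvalues are $1.7$ and $0.3$. For $Q=I_2$, the integrals in Appendix A are elementary and give the following eigenvalues. No simulation is involved.

| Matrix | Largest | Smallest | Ratio |
|---|---|---|---|
| Mean of the first sum in (1) | 0.763 | 0.237 | 3.22 |
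| Mean of the second sum | 1.343 | 0.135 | 9.98 |
| $\mathbb EK(I_2)$ | 2.106 | 0.372 | 5.67 |
| $\Sigma$ | 1.700 | 0.300 | 5.67 |

### B. Averaging small batches

Suppose that the data arrive in independent batches of size $b\ge n_0$, with a common $\Sigma$. Averaging biased estimates over the batches leaves the bias unchanged. The average of the $T^\star$ is unbiased and has $v\le1+1/N+C/b$ relative to the total sample size. Any efficiency below one can therefore be reached by solving Tyler's equation only in a bounded dimension, however large $N$ is.

## V. Conclusions

Two directions suffice to estimate a scatter matrix without bias, up to scale, in any dimension. For unbiased estimation in the complex model, the worst-case relative cost of using only directions is of exact order $1/N+1/n$. Invertibility forces a bias when $n<N$.

The constants $\delta$, $n_0$ and $C$ were not optimized, and the best constant in the $1/n$ term is not determined here. Our optimality statements concern unbiased estimators; biased ones can have smaller mean square error [11]. The estimators are insensitive to textures, but we make no claim about contamination of the directions.

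## Appendix A. Proof of Theorem 2

Replacing $x_i$ by $Q^{1/2}x_i$ reduces the statement to $Q=I_N$. Let $a$ be a standard Gaussian vector independent of the data, and put $F(a)=\Sigma a/(a^*\Sigma a)$. Write $u=y_1$, $u'=y_2$ and $r=u^*u'$.

*Complex case.* For fixed $a$, the vector $x_1-F(a)\,a^*x_1$ is centered and independent of $a^*x_1$. The reciprocal of a complex Gaussian variable is integrable. Therefore
$$\mathbb E_{x_1}\frac{x_1}{a^*x_1}=F(a),\qquad\mathbb E_{x_1}\Big\|\frac{x_1}{a^*x_1}\Big\|\le\frac{C_\Sigma}{\|a\|}.\tag{5}$$

Now fix $u,u'$, and set $\xi=u^*a$ and $\zeta=u'^*a$. Given $\zeta$, we have $\xi\sim\mathcal{CN}(r\zeta,1-|r|^2)$. The mean of $1/z$ over a circle centered at $z_0$ is $1/z_0$ if the radius is less than $|z_0|$, and zero if it is greater. So, for $r\ne0$ and $t=|r|^2/(1-|r|^2)$,
$$\mathbb E_a\frac1{\bar\xi\zeta}=\frac1{\bar r}\,\mathbb E\frac{1-e^{-t|\zeta|^2}}{|\zeta|^2}=\frac{\log(1+t)}{\bar r}=\psi(r).$$
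Since $\mathbb E\|a\|^{-2}<\infty$ for $N\ge2$, (5) justifies Fubini's theorem, and
$$\mathbb E[\psi(r)uu'^*]=\mathbb E\Big[\frac{x_1}{a^*x_1}\Big(\frac{x_2}{a^*x_2}\Big)^*\Big]=\mathbb E[F(a)F(a)^*].$$

In an eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$, both $\mathbb Euu^*$ and $\mathbb EFF^*$ are diagonal. Let $q=a^*\Sigma a$ and $\Lambda(t)=\mathbb Ee^{-tq}$. Then $\mathbb E|a_j|^2e^{-tq}=\Lambda(t)/(1+t\lambda_j)$. Using $q^{-1}=\int_0^\infty e^{-tq}dt$ and $q^{-2}=\int_0^\infty te^{-tq}dt$, we get
$$[\mathbb Euu^*]_{jj}=\lambda_j\int_0^\infty\frac{\Lambda(t)\,dt}{1+t\lambda_j},\qquad[\mathbb EFF^*]_{jj}=\lambda_j\int_0^\infty\frac{t\lambda_j\Lambda(t)\,dt}{1+t\lambda_j}.\tag{6}$$
Their sum is $\lambda_j\int_0^\infty\Lambda=\lambda_j\mathbb Eq^{-1}$, as claimed.

*Real case.* For $N\ge3$, $F$ is square integrable. By the same regression argument, it is the $L^2$ limit, as $\varepsilon\to0$, of
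$$F_\varepsilon(a)=\mathbb E_{x_1}\frac{x_1\,(a^Tx_1)}{(a^Tx_1)^2+\varepsilon^2}.$$
Expand $F_\varepsilon$ in Hermite polynomials of $a$. Its even components vanish. By dominated convergence, its component of degree $m=2j+1$ tends to
$$\frac{b_m}{m!}\,\mathbb E_u[u\,\mathrm{He}_m(a^Tu)],\qquad b_m=\mathbb E\frac{\mathrm{He}_m(a_1)}{a_1}=(-2)^jj! .$$
Parseval's identity gives
$$\mathbb EFF^T=\sum_{j\ge0}\frac{4^j(j!)^2}{(2j+1)!}\,\mathbb E[r^{2j+1}uu'^T]=\mathbb E\Big[\frac{\arcsin r}{\sqrt{1-r^2}}\,uu'^T\Big].$$
To justify the last equality, take traces in the first. All terms are then nonnegative, so $r\arcsin(r)/\sqrt{1-r^2}$ is integrable, and dominated convergence applies. Finally, (6) holds with denominators $1+2t\lambda_j$. Hence $\mathbb Euu^T+2\,\mathbb EFF^T=\Sigma\,\mathbb Eq^{-1}$. ∎

## Appendix B. Proof of Corollary 3

Take $\|x_i\|=1$. Let $\ell_Q=-\log(1-|y_i^*Qy_j|^2)$ and $\phi(\ell)=\ell/(1-e^{-\ell})$. The pair term in (1) equals
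$$\phi(\ell_Q)\,\frac{(x_i^*Qx_j)\,x_ix_j^*}{(x_i^*Qx_i)(x_j^*Qx_j)}.$$
If the columns of $O$ are an orthonormal basis of the span of $x_i,x_j$, then
$$\ell_Q-\ell_I=\log(x_i^*Qx_i)+\log(x_j^*Qx_j)-\log\det(O^*QO).$$
Moreover, $\phi(\ell)\le1+\ell$, and $\phi',\phi''$ are bounded on $[0,\infty)$. So, near $Q_0=\Sigma_0^{-1}$, the summands of (1) and their first two derivatives in $Q$ are bounded by a fixed multiple of $1+\ell_I$.

This bound is square integrable. Indeed, $\ell_I$ is exponentially distributed when $\Sigma=I_N$, and for general $\Sigma$ the directions have a bounded density on the sphere.

Put $\hat Q=\hat C(\rho)^{-1}$. Theorems 1 and 2 and the strong law for U-statistics [18] give $K(\hat Q)\to\kappa(Q_0)\Sigma$ almost surely.

If $\operatorname{tr}H\Sigma=0$, then $\operatorname{tr}HK(Q)$ has mean zero for every $Q$. Its derivative at $Q_0$ is therefore centered and tends to zero almost surely. Taylor's formula and Theorem 1 yield $\operatorname{tr}H(K(\hat Q)-K(Q_0))=o_p(n^{-1/2})$. The central limit theorem for U-statistics with square integrable kernel [18] completes the proof. ∎

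## Appendix C. Proof of Theorem 4

If $L$ is invertible and block lower triangular, then (2) and (3) give
$$T_k(LX)=|\det L_{11}|^{-2/k}\,L\,T_k(X)\,L^* .$$
Taking $LL^*=\Sigma$ reduces the proof to $\Sigma=I_N$.

Write $z_i=\sqrt{R_i}\,u_i$, where $u_i$ is uniform on the unit sphere of $\mathbb C^k$ and $R_i\sim\mathrm{Gamma}(k,1)$ is independent of $u_i$. The weights $\omega_i=1/(u_i^*\hat B^{-1}u_i)$ depend only on the $u_j$, and $\hat B=\frac kn\sum_i\omega_iu_iu_i^*$.

**Lemma 10.** *Let $n\ge2k$ and $l=\lfloor(n-1)/(k-1)\rfloor$. Then $\mathbb E\omega_1<\infty$. If $1\le p\le l/4$, then $\|\omega_1\|_p\le(Cn/k)^{2k}$.*

*Proof.* Comparing the minimizer $\hat B$ with $I_k$ gives $\prod_i\omega_i\ge1$. For a set $J$ of $k$ indices, let $g_J=|\det(u_i)_{i\in J}|^2$. Then
$$1=\det\hat B\ge(k/n)^kg_J\prod_{i\in J}\omega_i .$$
Take the geometric mean, denoted GM, over all $J$ containing $1$. Every other index lies in a fraction $(k-1)/(n-1)$ of these sets. With $\gamma=(n-1)/(n-k)<2$, we obtain
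$$\omega_1\le(n/k)^{k\gamma}\,\mathrm{GM}(g_J^{-\gamma}).$$

The quantity $\mathrm{GM}(g_J)$ is also the geometric mean of $(g_{J_1}\cdots g_{J_l})^{1/l}$ over all families of $l$ such sets that meet pairwise only in $1$. Within a family the factors are independent, by conditioning on $u_1$ and using unitary invariance. The arithmetic–geometric mean inequality thus gives
$$\mathbb E\omega_1^p\le(n/k)^{pk\gamma}\big(\mathbb Eg_J^{-p\gamma/l}\big)^l .$$

By Gram–Schmidt, $g_J$ is a product of independent $\mathrm{Beta}(j,k-j)$ variables, $1\le j<k$. Its negative moments of order less than one are finite. This covers $p=1$, since $\gamma<2\le l$. Also, $\mathbb Eg_J^{-1/2}\le\prod_{j<k}C\sqrt{k/j}\le C^k$. If $p\le l/4$, Jensen's inequality gives $(\mathbb Eg_J^{-p\gamma/l})^l\le(\mathbb Eg_J^{-1/2})^{2p\gamma}$, and the bound follows. ∎

By unitary invariance, $\mathbb E\hat B=s_0I_k$ with $s_0=\mathbb E\omega_1$. Since $\det\hat B=1$, we have $\operatorname{tr}\hat B\ge k$, so $s_0\ge1$.

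Let $Z$ be the first $k$ rows of $X$, and $G$ the remaining rows. Put $\theta=n/(k(n-k))$ and
$$D=\operatorname{diag}\Big(\frac{k\omega_i}{nR_i}\Big),\quad\Pi=D^{1/2}Z^*\hat B^{-1}ZD^{1/2},\quad M=D^{1/2}\big(I_n-\theta(I_n-\Pi)\big)D^{1/2}.$$
Since $\hat B=ZDZ^*$, the matrix $\Pi$ is an orthogonal projector with $ZD^{1/2}(I_n-\Pi)=0$. Its diagonal entries all equal $k/n$. Hence
$$T_k=XMX^*=\begin{bmatrix}\hat B&ZDG^*\\GDZ^*&GMG^*\end{bmatrix},\qquad\operatorname{tr}M=\Big(1-\frac1k\Big)\operatorname{tr}D .$$
We have $\theta\le2/k\le1$, and $\theta=1$ only for $(n,k)=(4,2)$. So $0\preceq M\preceq D$, and $M\succ0$ when $n\ge5$. This proves the claims on positivity and rank.

Finally, $\mathbb ER_i^{-1}=1/(k-1)$ gives $\mathbb E\operatorname{tr}M=s_0$. The matrix $G$ is independent of $Z$. Thus $\operatorname{tr}T_k$ is integrable, the off-diagonal blocks are centered, and $\mathbb E\,GMG^*=s_0I_{N-k}$. ∎

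## Appendix D. Proof of Theorem 5

*Symmetrization.* For an unbiased angular $T$, set
$$\bar T(X)=\int U^*T(UX)U\,dU,$$
where $dU$ is the Haar probability measure on the unitary group. Set $\bar T=0$ where the integral does not converge absolutely.

The direction of $x_i$ has density $(\det\Sigma)^{-1}(u^*\Sigma^{-1}u)^{-N}$ on the sphere. Hence $\mathbb E_{U\Sigma U^*}\|T\|$ is bounded in $U$. By Fubini's theorem, $\bar T$ is unbiased, with $\bar s(\Sigma)=\int s(U\Sigma U^*)\,dU$. It is angular and unitarily equivariant. Minkowski's inequality gives $V(\bar T)\le V(T)$.

*Part 1.* For $n=1$, equivariance forces $\bar T=a\,uu^*+bI_N$, where $u=x_1/\|x_1\|$ and $a,b$ are constants. Taking traces gives $\bar s(\Sigma)=(a+Nb)/\operatorname{tr}\Sigma$.

Let $\Sigma=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$ and let $\varepsilon\to0$. The second diagonal entry of $\mathbb E\bar T=\bar s\Sigma$ gives $b=0$. So $a\ne0$, and $\mathbb Euu^*$ is proportional to $\Sigma$ for every $\Sigma$. This contradicts (6).

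*Part 2.* Put $S=XX^*$ and
$$\Phi(\Omega)=\int T(X)e^{-\operatorname{tr}\Omega S}\,dX .$$
By assumption, $\Omega\Phi(\Omega)$ is a multiple of $I_N$ on an open set of positive definite matrices $\Omega$. This Laplace transform is holomorphic. The property therefore extends to a complex neighborhood, where the entries of $\Omega$ are independent variables.

Let $p$ be a polynomial in the entries of $S$, and define $p'$ by $dp=\operatorname{tr}(p'(S)\,dS)$. Let $p(\partial)$ be the operator obtained by substituting $-\partial/\partial\Omega_{ba}$ for $S_{ab}$. The Leibniz rule gives
$$p(\partial)\big[\Omega e^{-\operatorname{tr}\Omega S}\big]=\big(p(S)\Omega-p'(S)\big)e^{-\operatorname{tr}\Omega S}.$$

Let $\sigma_j(S)$ be the $j$-th elementary symmetric function of the eigenvalues, and choose $p=S_{ab}\,\sigma_{n+1}(S)$. At a Hermitian $S$ of rank $n$, we have $p=0$ and $p'=S_{ab}\,\sigma_n(S)P$, where $P$ projects on $\ker S$.

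Applying $p(\partial)$ to $\Omega\Phi(\Omega)$ again produces a multiple of $I_N$. Thus there are scalars $\gamma_{ab}$ with
$$\int S_{ab}\,(PT)_{ij}\,\sigma_n(S)e^{-\operatorname{tr}\Omega S}dX=\gamma_{ab}\,\mathbf 1_{i=j}.$$
Set $i=b$ and sum over $b$. Since $SP=0$, we get $\gamma_{aj}=0$ for all $a,j$. Summing instead over $a=b$ and $i=j$ now gives
$$\int\operatorname{tr}(S)\operatorname{tr}(PT)\,\sigma_n(S)e^{-\operatorname{tr}\Omega S}dX=0 .$$
For Hermitian $\Omega$, the integrand is nonnegative. Hence $\operatorname{tr}PT=0$ almost everywhere, and $PT=0$ because $T\succeq0$. ∎

## Appendix E. Proof of Lemma 6

Let $u$ be uniform on the unit sphere of $\mathbb C^d$, and let $H$ be traceless Hermitian. Then
$$\mathbb E(u^*Hu)^2=\frac{\|H\|_F^2}{d(d+1)},\qquad\|u^*Hu\|_p\le\frac{Cp\,\|H\|_F}{d}\quad(p\ge1).\tag{7}$$
To see this, write $u=w/\|w\|$ with $w$ standard Gaussian. The equality follows from the independence of $u$ and $\|w\|$. The inequality follows from $\mathbb E[w^*Hw\mid u]=d\,u^*Hu$ and the Hanson–Wright bound $\|w^*Hw\|_p\le Cp\|H\|_F$ [19].

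Replace $T$ by $\Sigma^{-1/2}T(\Sigma^{1/2}\,\cdot)\Sigma^{-1/2}$ and $H$ by $\Sigma^{1/2}H\Sigma^{1/2}$. We may then assume $\Sigma=I_N$ and $\operatorname{tr}H=0$. Unbiasedness gives $\mathbb E_{I+tH}\operatorname{tr}HT=s(I+tH)\,t\|H\|_F^2$. Differentiating the Gaussian density at $t=0$, we obtain
$$\mathbb E[\xi\operatorname{tr}HT]=s(I)\|H\|_F^2,\qquad\xi=\sum_iw_i^*Hw_i .\tag{8}$$
Since $T$ is angular, $\xi$ may be replaced by its conditional expectation given the directions, which is $nNL_H/(N+1)$. Together with (7), this yields
$$\frac{\mathbb E[L_H\operatorname{tr}HT]}{s(I)}=\frac{N+1}{nN}\|H\|_F^2=\mathbb EL_H^2 .$$
This is the projection property. Pythagoras' theorem gives (4). ∎

## Appendix F. Proof of Lemma 7

We keep $u_i$ and $\omega_i$ from Appendix C. The constants in Steps 1 and 2 are uniform over all sufficiently small $\delta$, which is fixed in Step 3. Put
$$V_i=u_iu_i^*-\frac{I_k}k,\qquad E=\frac kn\sum_iV_i,\qquad\hat S=I_k+E=\frac kn\sum_iu_iu_i^* .$$
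Let $\mathcal V$ be the map $f\mapsto\sum_if_iV_i$ from $\mathbb R^n$ to the traceless Hermitian matrices, equipped with the Frobenius norm.

### Step 1. Probabilistic estimates

A sum of $n$ independent centered Hilbert-space vectors of norm at most $C$ has $L^p$ norm at most $C_p\sqrt n$. Also, (7), Bernstein's inequality and a $1/4$-net of the sphere [19] give
$$\mathbb P\Big(\|E\|>C\sqrt{\tfrac{k+t}n}+C\tfrac{k+t}n\Big)\le2e^{-t}.$$
Therefore
$$\|E\|_p\le\frac{C_pk}{\sqrt n},\qquad(\mathbb E\|E\|^p)^{1/p}\le C_p\sqrt{\frac kn}.\tag{9}$$

To bound $\mathcal V$, we use [17, Theorem 1 and Remark 2]. Let $Y_1,\dots,Y_n$ be independent isotropic vectors in $\mathbb R^d$, with $\|Y_i\|\le\sqrt d$ and with all one-dimensional marginals of sub-exponential norm at most an absolute constant. Then, with probability at least $1-2e^{-c\sqrt d}$,
$$\Big\|\sum_iY_iY_i^T\Big\|\le n+C\sqrt{nd}+Cd .$$
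For bounded $d$, Chebyshev's inequality gives the same bound with probability at least $3/4$.

By (7), this applies to $Y_i=\sqrt{k(k+1)}\,V_i$ with $d=k^2-1$. So a median of $\|\mathcal V\|$ is at most $\sqrt{n/(k(k+1))}+C$.

The function $\|\mathcal V\|$ is $2$-Lipschitz in $(u_1,\dots,u_n)$. By concentration on products of spheres [20], it exceeds its median by $t$ with probability at most $Ce^{-ckt^2}$. Hence
$$(\mathbb E\|\mathcal V\|^p)^{1/p}\le C_p(1+\sqrt n/k).\tag{10}$$
Since $1/(k+1)\le1/3$, it also follows that, for small $\delta$, the event
$$\mathcal G=\Big\{\|E\|\le\tfrac1{100},\ \ \tfrac kn\|\mathcal V\|^2\le\tfrac25\Big\}$$
satisfies $\mathbb P(\mathcal G^c)\le Ce^{-cn}$.

Next, let $\eta_i=u_i^*\hat S^{-1}u_i-1$ and $\bar\eta=(n^{-1}\sum_i\eta_i^2)^{1/2}$. We have $\sum_i\eta_i=0$, and $|\eta_i|\le1/99$ on $\mathcal G$. We claim that
$$\|\bar\eta\,\mathbf 1_{\mathcal G}\|_p\le C_p/\sqrt n\qquad(p\ge2).\tag{11}$$
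Since $\bar\eta^2=\frac1{2n^2}\sum_{i,j}(\eta_i-\eta_j)^2$, it suffices to bound $(\eta_1-\eta_2)\mathbf 1_{\mathcal G}$.

Let $S'=\frac kn\sum_{i\ge3}u_iu_i^*$, which satisfies $S'\succeq I_k/2$ on $\mathcal G$. Put $W=[u_1,u_2]^*S'^{-1}[u_1,u_2]$. Woodbury's identity gives $[u_1,u_2]^*\hat S^{-1}[u_1,u_2]=W(I_2+\frac knW)^{-1}$. Thus
$$|\eta_1-\eta_2|=\frac{|W_{11}-W_{22}|}{\det(I_2+\frac knW)}\le\big|\langle V_1-V_2,\,S'^{-1}-I_k\rangle\big| .$$
Given any $S'\succeq I_k/2$, (7) bounds the $L^p$ norm of the right side by $C_p\|S'-I_k\|_F/k$. Since $\|S'-I_k\|_F\le\|E\|_F+2k/n$, (9) proves (11).

### Step 2. A deterministic bound on the weights

Work on $\mathcal G$. Let $e_i=\sqrt{k/n}\,\hat S^{-1/2}u_i$, so that $\sum_ie_ie_i^*=I_k$. Define
$$\pi_i=\frac{\|e_i\|^2}k=\frac{1+\eta_i}n,\qquad P_{ij}=\frac{|e_i^*e_j|^2}{\|e_i\|^2}.$$
Then $P$ is a Markov matrix, reversible with respect to the probability vector $\pi$. We write $\pi(f)$, $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$ for the corresponding mean, inner product and norm.

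Suppose $\pi(f)=0$. Then $\bar f:=n^{-1}\sum_if_i=-n^{-1}\sum_i\eta_if_i$, so $|\bar f|\le\|f\|/(99\sqrt n)$. Also,
$$\sum_if_ie_ie_i^*=\hat S^{-1/2}\Big(\frac kn\mathcal Vf+\bar fI_k\Big)\hat S^{-1/2}.$$
This gives a spectral gap:
$$\langle f,Pf\rangle_\pi=\frac1k\Big\|\sum_if_ie_ie_i^*\Big\|_F^2\le\frac{(\sqrt{2/5}+1/99)^2}{0.99^2}\,\frac{\|f\|^2}n\le\frac12\|f\|_\pi^2 .$$

The gap has the following consequence. If $g>0$ and $Pg\ge(1+\chi)g$ coordinatewise, where $\pi(\chi)\ge0$ and $\max_i|\chi_i|\le1/4$, then
$$\|g-\pi(g)\|_\pi\le8\|\chi\|_\pi\,\pi(g).\tag{12}$$
Indeed, normalize $g=1+f$ with $\pi(f)=0$. Then
$$\tfrac12\|f\|_\pi^2\le\langle g,g-Pg\rangle_\pi\le-\pi(\chi g^2)\le2\|\chi\|_\pi\|f\|_\pi+\tfrac14\|f\|_\pi^2 .$$

We apply (12) to both $\omega$ and $1/\omega$. Let $\tilde B=\hat S^{-1/2}\hat B\hat S^{-1/2}=\sum_j\omega_je_je_j^*$. Then
$$e_i^*\tilde Be_i=\|e_i\|^2(P\omega)_i,\qquad e_i^*\tilde B^{-1}e_i=\frac{\|e_i\|^2}{(1+\eta_i)\omega_i}.$$
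The Cauchy–Schwarz inequality gives $P\omega\ge(1+\eta)\omega$.

Taking a Schur complement in
$$\sum_j\begin{bmatrix}\omega_j&1\\1&1/\omega_j\end{bmatrix}\otimes e_je_j^*\succeq0$$
gives $\tilde B^{-1}\preceq\sum_j\omega_j^{-1}e_je_j^*$. Hence $P(1/\omega)\ge(1+\eta)^{-1}(1/\omega)$.

Now $\pi(\eta)=\bar\eta^2\ge0$ and $\pi((1+\eta)^{-1}-1)=0$. With $a=\pi(\omega)$ and $b=\pi(1/\omega)$, (12) yields
$$\|\omega-a\|_\pi\le9\bar\eta a,\qquad\|1/\omega-b\|_\pi\le9\bar\eta b .$$
Since $1-ab$ is the covariance of $\omega$ and $1/\omega$ under $\pi$, we have $ab-1\le81\bar\eta^2ab$. As $\bar\eta\le1/99$, this gives $ab\le1+C\bar\eta^2$.

Let $m=(\det\tilde B)^{1/k}=(\det\hat S)^{-1/k}$, which is at most $100/99$. The arithmetic–geometric mean inequality gives
$$m\le\operatorname{tr}\tilde B/k=a,\qquad1/m\le\operatorname{tr}\tilde B^{-1}/k\le b .$$
So $m\le a\le m(1+C\bar\eta^2)$, and therefore
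$$\frac1n\sum_i(\omega_i-m)^2\le C\bar\eta^2\quad\text{on }\mathcal G .\tag{13}$$

### Step 3. Moments of the weights

Define $\tilde m$ like $(\det\hat S)^{-1/k}$, but with the eigenvalues of $\hat S$ clipped to $[0.99,1.01]$. Then $\tilde m=m$ on $\mathcal G$.

Changing one $u_i$ changes $\hat S$ by at most $2k/n$ in trace norm. It therefore changes the ordered eigenvalues by at most $2k/n$ in $\ell^1$, and $\tilde m$ by at most $C/n$. The bounded differences inequality gives $\|\tilde m-m_0\|_p\le C_p/\sqrt n$, where $m_0=\mathbb E\tilde m\le2$.

Put $\Delta=(n^{-1}\sum_i(\omega_i-m_0)^2)^{1/2}$. By (11) and (13), $\|\Delta\mathbf 1_{\mathcal G}\|_{16}\le C/\sqrt n$. For $\delta\le1/128$, Lemma 10 and Hölder's inequality give
$$\|\Delta\mathbf 1_{\mathcal G^c}\|_{16}\le(\|\omega_1\|_{32}+2)\,\mathbb P(\mathcal G^c)^{1/32}\le C\exp\big(2\delta n\log(C/\delta)-cn\big).$$
Fix $\delta$ so small that the right side decays exponentially. Then
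$$\|\Delta\|_{16}\le C/\sqrt n .\tag{14}$$
By exchangeability, $\operatorname{Var}\omega_1\le\mathbb E\Delta^2\le C/n$. Since $s_0\ge1$, the first inequality of the lemma follows.

### Step 4. Linearization

Let $B_0=\frac kn\mathcal V\omega$ be the traceless part of $\hat B$. We claim that, for some deterministic $\beta$,
$$\|B_0-\beta E\|_2\le Ck/n .\tag{15}$$
Put $\Gamma=B_0-m_0E$. Then $\|\Gamma\|_F\le(k/\sqrt n)\|\mathcal V\|\Delta$. By (10) and (14),
$$\|\Gamma\|_8\le C\big(k/n+1/\sqrt n\big).\tag{16}$$
This proves (15) when $k^2\ge n$.

Assume now that $k^2<n$. For every unit vector $u$ and every $I+J\succ0$,
$$0\le u^*(I+J)u-\frac1{u^*(I+J)^{-1}u}\le6\|J\|^2 .$$
Indeed, the Schur complement formula bounds the difference by $2\|J\|^2$ when $\|J\|\le1/2$. Otherwise the difference is at most $1+\|J\|\le6\|J\|^2$.

Apply this to $\hat B/\bar\omega$, where $\bar\omega=n^{-1}\sum_i\omega_i=\operatorname{tr}\hat B/k\ge1$. We get
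$$\omega_i=\bar\omega+\langle V_i,B_0\rangle-r_i,\qquad0\le r_i\le6\|B_0\|^2 .$$
Define the centered operators $\mathcal W_i=V_i\langle V_i,\cdot\rangle-\mathrm{Id}/(k(k+1))$ on traceless Hermitian matrices, and put $\mathcal W=\frac kn\sum_i\mathcal W_i$. Substituting into $B_0=\frac kn\mathcal V\omega$ gives
$$\frac k{k+1}B_0-m_0E=(\bar\omega-m_0)E+\mathcal W\Gamma+m_0\mathcal WE-\frac kn\mathcal Vr .$$
Each of the four terms has $L^2$ norm at most $Ck/n$:

1. For the first term, use $|\bar\omega-m_0|\le\Delta$, (9) and (14).

2. Each $\mathcal W_i$ has Hilbert–Schmidt norm at most one. So the Hilbert–Schmidt norm of $\mathcal W$ is at most $Ck/\sqrt n$ in $L^4$. By (16), $\|\Gamma\|_4\le C/\sqrt n$.

3. We have $\mathcal WE=(k/n)^2\sum_{i,j}\mathcal W_iV_j$. Each $\mathcal W_iV_i$ is the same multiple of $V_i$, with coefficient in $[0,1]$. The diagonal sum thus has $L^2$ norm at most $\sqrt n$. A term with $i\ne j$ is orthogonal to all other such terms except the one indexed by $(j,i)$. By (7), its second moment is at most $k^{-2}$. Hence $\|\mathcal WE\|_2\le(k/n)^2(\sqrt n+2n/k)\le3k/n$.

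4. The last term has Frobenius norm at most $6(k/\sqrt n)\|\mathcal V\|\,\|B_0\|^2$. By (10), $(k/\sqrt n)\|\mathcal V\|$ is bounded in $L^4$. By (9) and (16), $\|B_0\|\le2\|E\|+\|\Gamma\|_F$ is at most $C\sqrt{k/n}$ in $L^8$.

This proves (15) with $\beta=m_0(k+1)/k$.

The law of $B_0-\beta E$ is invariant under unitary conjugation, which acts irreducibly on traceless Hermitian matrices. Therefore
$$\mathbb E\langle H,B_0-\beta E\rangle^2=\frac{\|H\|_F^2}{k^2-1}\,\|B_0-\beta E\|_2^2\le\frac{C\|H\|_F^2}{n^2}.$$
Apply Lemma 6 to $\hat B$ in dimension $k$. There $\langle H,E\rangle$ is a multiple of $L_H$. By the projection property and $s_0\ge1$, the last term of (4) is at most $C/n$. ∎

## Appendix G. Proof of Theorem 8

### Upper bound

Take $n_0\ge3/\delta$. By the triangular equivariance in Appendix C, it suffices to treat $\Sigma=I_N$. If $k=N$, the bound is Lemma 7. Assume therefore that $3\le k=\lfloor\delta n\rfloor<N$.

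The law of $T_k$ is invariant under conjugation by $U(k)\times U(N-k)$. The traceless Hermitian matrices split into the four orthogonal subspaces listed below. The nonzero ones are pairwise inequivalent irreducible real representations of this group. By Schur's lemma, the corresponding statistics are uncorrelated, and $v$ is constant on each subspace. It is enough to bound these constants.

Let $\mu=\mathbb E\omega_1^2/s_0^2\le1+C/n$. Since $0\preceq M\preceq D$ and $\mathbb ER_i^{-2}=1/((k-1)(k-2))$,
$$\frac n{s_0^2}\,\mathbb E\operatorname{tr}M^2\le\frac n{s_0^2}\,\mathbb E\operatorname{tr}D^2=\frac{\mu k^2}{(k-1)(k-2)}=:\mu' .$$

1. *Traceless upper block.* Lemma 7 gives $v\le1+1/k+C/n$.

2. *Off-diagonal blocks.* Each entry of $GDZ^*$ has second moment $\mathbb E\operatorname{tr}(ZD^2Z^*)/k=s_0^2\mu k/(n(k-1))$. So $v=\mu k/(k-1)\le\mu'$.

3. *Traceless lower block.* Given $Z$, the variable $\operatorname{tr}HT_k$ is centered with variance $\|H\|_F^2\operatorname{tr}M^2$. So $v\le\mu'$.

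4. *Multiples of $H=\operatorname{diag}(I_k/k,\,-I_{N-k}/(N-k))$.* Here
$$\operatorname{tr}HT_k=\frac1n\sum_i\omega_i\Big(1-\frac{k-1}{R_i}\Big)+\Big(\operatorname{tr}M-\frac{\operatorname{tr}GMG^*}{N-k}\Big).$$
The $R_i$ are independent of each other and of $\omega$. So the first term has second moment $s_0^2\mu/(n(k-2))$. Given $Z$, the second term is centered with variance $\operatorname{tr}M^2/(N-k)$. Since $\|H\|_F^2=1/k+1/(N-k)$, we get $v\le\mu'$.

As $k\ge\delta n/2$, all four bounds are at most $1+C/n$.

### Lower bound

Lemma 6 gives $V(T)\ge1+1/N$, which settles the case $N\le n+2$. Let $N>n+2$ and $V(T)<\infty$. By the symmetrization in Appendix D, we may assume that $T$ is unitarily equivariant. Take
$$\Sigma_\varepsilon=\operatorname{diag}(I_n,\ \varepsilon I_{N-n-2},\ I_2),\qquad H=\operatorname{diag}(0,\dots,0,1,-1).$$
Let $X'$ be the first $N-2$ rows of $X$, and $G$ the last two rows.

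By equivariance, $\operatorname{tr}HT$ depends only on $(X'^*X',G)$. Since $T$ is angular, it depends only on
$$\mathcal J=(\Theta X'^*X'\Theta,\ G\Theta),\qquad\Theta=\operatorname{diag}(\|x_i\|^{-1}),$$
which is itself a function of $(X'^*X',G)$. The score in (8) is $\xi=\sum_i(|G_{1i}|^2-|G_{2i}|^2)$. By (8) and the Cauchy–Schwarz inequality,
$$V(T)\ge\frac{2n}{\mathcal I_\varepsilon},\qquad\mathcal I_\varepsilon=\mathbb E_\varepsilon\big(\mathbb E_\varepsilon[\xi\mid\mathcal J]\big)^2 .$$

We have $X'^*X'=W_1^*W_1+\varepsilon W_2^*W_2$, where $W_1,W_2,G$ are independent standard Gaussian matrices and $W_1$ is $n\times n$. The matrix $W_1^*W_1$ has a density, and translation is continuous in $L^1$. Hence the law of $(\xi,\mathcal J)$ converges in total variation, as $\varepsilon\to0$, to its law at $\varepsilon=0$.

This implies $\mathcal I_\varepsilon\to\mathcal I_0$. Indeed, if $\xi_t$ denotes $\xi$ clipped to $[-t,t]$, then
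$$\mathbb E(\mathbb E[\xi_t\mid\mathcal J])^2=\sup_{|\varphi|\le t}\mathbb E\big[2\xi_t\varphi(\mathcal J)-\varphi(\mathcal J)^2\big]$$
is continuous in total variation. Moreover, $\|\xi-\xi_t\|_2$ does not depend on $\varepsilon$ and tends to zero as $t\to\infty$.

At $\varepsilon=0$, the statistic $\mathcal J$ is a function of the directions of $n$ standard Gaussian vectors in $\mathbb C^{n+2}$. Conditioning on all these directions and using (7) gives $\mathcal I_0\le2n(n+2)/(n+3)$. Therefore $V(T)\ge1+1/(n+2)$. ∎
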